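\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\Large \bf A Short Convergence Proof for Nondegenerate Event-Triggered Coverage with Constant-Speed Unicycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-wing aircraft cannot hover, but they can cover a region by circling the centroids of its Voronoi cells. Zhou, Kong, Sosnowski, Liu and Hirche proposed an event-triggered steering law for this task. Their main theorem asserts convergence to the set of centroidal Voronoi tessellations without Zeno behavior. We give a short, self-contained proof in which both assertions follow from one estimate over a single turn of the robots. The proof assumes that the motion does not degenerate, meaning that it has at least one limit point at which the controller is defined. This condition is left unstated in the original theorem. It is necessary for the conclusion, and a two-robot example shows that it can fail.
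\end{abstract}

\section{Introduction}

In coverage control, a team of robots spreads over a region so that every point is close to some sensor. Cort\'es et al.~\cite{cortes} did this by driving each robot toward the centroid of its Voronoi cell. A fixed-wing aircraft on a surveillance mission cannot stop at that centroid, and is better modeled as a unicycle with constant forward speed.

For this model, Liu et al.~\cite{liu17} steered the center of each robot's nominal orbit, called its virtual center, to the centroid. Their basic controller needs suitably chosen initial conditions. They addressed this restriction with a switching law, and later work redesigned the cost function to keep the motion feasible \cite{liu24}.

Updating the input only at selected instants saves communication and actuation. Coverage schemes of this kind appear in \cite{nowzari12,ajina,zhu}. Zhou et al.~\cite{zhou} gave an event-triggered version of the basic controller of \cite{liu17}. Their main result, \cite[Theorem~1]{zhou}, states that the virtual centers approach the set of centroidal Voronoi tessellations and that events do not accumulate. Theirs is the only proof we know of. For convergence it splits the cost into two terms, distinguishes cases according to the heading, and applies a comparison lemma whose divergence hypothesis is asserted without verification. For the events it bounds the derivative of the feedback, using an assumed bound on the state and formulas for the derivatives of the centroids \cite{lee}.

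This paper replaces both arguments with one observation. The coverage cost bounds the mass-weighted time integral of the squared feedback. Hence, near a limit point at which the controller is defined, the virtual centers almost stand still during a full turn, while the headings rotate almost uniformly. In finite time this makes the feedback converge, which rules out an accumulation of events. In infinite time it makes the feedback almost a sinusoid whose amplitude is proportional to the distance to the centroid, so that distance must vanish. No centroid is differentiated, and no comparison lemma or assumed state bound is used.

We do assume that one such limit point exists. The statement in \cite{zhou} has no such proviso, but without one it is false (Section~\ref{sec:empty}). We also show that the proviso follows from the conclusion. The proof therefore covers every motion for which the original assertion is true.

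The ingredients have precedents. The cost derivative and the qualitative role of the rotating heading are in \cite{zhou}. Averaging over a turn is the persistent excitation argument of adaptive control \cite{morgan}, and locating limit points through an integrable output follows the idea of Byrnes and Martin \cite{byrnes}. Baudouin et al.~\cite{baudouin} excluded Zeno behavior by continuity for a wave equation.

Section~II sets up the problem and proves two facts about Voronoi cells. Section~III states the theorem and compares it with the original. Section~IV gives two examples that delimit it, and Section~V concludes. The theorem is proved in the Appendix.

\section{Preliminaries and Problem Statement}

\subsection{Notation}

We identify the plane with $\mathbb{C}$, with scalar product $\langle a,b\rangle=\mathbf{Re}(\bar ab)$ and norm $\|\cdot\|$. The Euclidean distance from a point to a set is written $\dist$. The index $k$ ranges over $1,\ldots,n$.

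\subsection{Locational Optimization}

Let $Q\subset\mathbb{C}$ be a compact convex polygon with nonempty interior, and let $\Phi:Q\to(0,\infty)$ be an integrable density of total mass $M_Q$. A configuration of generators $Z=(z_1,\ldots,z_n)\in\mathbb{C}^n$ has the coverage cost
\begin{equation*}
H(Z)=\int_Q\min_k\|q-z_k\|^2\,\Phi(q)\,dq .
\end{equation*}
The Voronoi cell $V_k$ consists of the points of $Q$ at which $z_k$ attains the minimum. Its mass and centroid are
\begin{equation*}
M_k=\int_{V_k}\Phi(q)\,dq,\qquad C_k=\frac1{M_k}\int_{V_k}q\,\Phi(q)\,dq .
\end{equation*}
The cells tile $Q$ and all have centroids precisely on the set
\begin{equation*}
\mathcal D=\{Z:\ z_1,\ldots,z_n\text{ distinct},\ M_k>0\text{ for all }k\}.
\end{equation*}
This set contains every configuration of distinct points of $Q$, but generators outside $Q$ are allowed too. The centroidal Voronoi tessellations form the set
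\begin{equation*}
\mathcal C=\{Z\in\mathcal D:\ z_k=C_k(Z)\text{ for all }k\}.
\end{equation*}

The first lemma is classical \cite{du,cortes}. The second is a variant of the nondegeneracy of Lloyd's algorithm \cite{ejr,pages}. We prove both for completeness.

\begin{lemma}\label{lem:grad}
The set $\mathcal D$ is open. On it, $M_k$ and $C_k$ are continuous, and $H$ is continuously differentiable with $\partial H/\partial z_k=2M_k(z_k-C_k)$.
\end{lemma}

\begin{proof}
If the generators are distinct, almost every $q$ has a unique nearest generator and keeps it under small changes of $Z$. For such $q$, the indicator $\mathbf 1_{V_k}(q)$ is locally constant in $Z$, and $\min_j\|q-z_j\|^2$ has $z_k$-gradient $2(z_k-q)\mathbf 1_{V_k}(q)$. This minimum is locally Lipschitz in $Z$, uniformly in $q\in Q$. Dominated convergence gives all the claims.
\end{proof}

\begin{lemma}\label{lem:compact}
If $Z^m\in\mathcal D$ and $z_k^m-C_k(Z^m)\to0$ for all $k$, then a subsequence of $Z^m$ converges to a point of $\mathcal C$. In particular, $\mathcal C$ is compact.
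\end{lemma}

\begin{proof}
Centroids lie in $Q$, so we may assume that $Z^m$ converges to a point of $Q^n$. By Lemma~\ref{lem:grad} it suffices to show that its components are distinct. Suppose that two or more generators tend to $p$. The cells of all the generators tending to $p$ eventually cover a fixed neighborhood of $p$ in $Q$. Along a subsequence, one of these cells therefore has mass $M_k\ge a>0$.

Let $L_m$ be the bisector of $z_k^m$ and another generator tending to $p$. Then $\dist(C_k,L_m)\to0$. Since $V_k$ lies on one side of $L_m$, this distance is the $\Phi$-average of $\dist(q,L_m)$ over $V_k$. By integrability of $\Phi$, there is $\delta>0$ such that the points of $Q$ within $\delta$ of any one line have mass at most $a/2$. The average is thus at least $\delta/2$, a contradiction.
\end{proof}

\subsection{Unicycle Model with Constant Speed}

Robot $k$ has position $r_k\in\mathbb C$, heading $\theta_k$ and its own fixed speed $v_k>0$. It is steered by the input $u_k$:
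\begin{equation*}
\dot r_k=v_ke^{i\theta_k},\qquad \dot\theta_k=u_k .
\end{equation*}
Given a nominal turning rate $\omega_0>0$, its virtual center is $z_k=r_k+i(v_k/\omega_0)e^{i\theta_k}$. Thus
\begin{equation*}
\dot z_k=(1-u_k/\omega_0)\,v_ke^{i\theta_k}.
\end{equation*}

\subsection{Problem Statement}

The virtual centers serve as the generators. The goal is to achieve $z_k-C_k\to0$ and $\dot\theta_k\to\omega_0$, so that in the limit each robot circles its centroid. Each robot may use only its own state and those of its Voronoi neighbors. Zeno behavior, that is, infinitely many input updates in a bounded time interval, must not occur.

\section{Problem Analysis and Main Result}

\subsection{Event-Triggered Controller}

Fix $\gamma>0$ and $\sigma,\alpha_1,\ldots,\alpha_n\in(0,1)$, and put
\begin{equation*}
g_k=\big\langle z_k-C_k(Z),\,v_ke^{i\theta_k}\big\rangle .
\end{equation*}
Robot $k$ samples $g_k$ at its event times $0=t_0^k<t_1^k<\cdots$. On $[t_l^k,t_{l+1}^k)$ it holds $\hat g_k=g_k(t_l^k)$ and applies $u_k=\omega_0(1+\gamma\hat g_k)$. The closed loop is
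\begin{equation}\label{eq:loop}
\dot z_k=-\gamma\hat g_k\,v_ke^{i\theta_k},\qquad
\dot\theta_k=\omega_0+\gamma\omega_0\hat g_k .
\end{equation}
The next event is the first time at which equality holds in
\begin{equation}\label{eq:trigger}
|\hat g_k-g_k|\le\sigma|g_k|+e^{-\alpha_kt},
\end{equation}
so \eqref{eq:trigger} holds throughout the motion. This is the trigger of \cite{zhou} divided by $\gamma\omega_0$.\footnote{In \cite{zhou} the held input is written with the neighbors' last broadcast positions, but the mismatch is stipulated to vanish at each event, and the proof there relies on this. We adopt the same convention. Our proof is unchanged if a robot also resamples at its neighbors' events.} The cell $V_k$ is cut out of $Q$ by the bisectors with the Voronoi neighbors, so both the input and the trigger are distributed.

A \emph{motion} starts from $Z(0)\in\mathcal D$ with arbitrary headings. It is continued from event to event on $[0,T)$, where $T$ is the first time at which $Z$ leaves $\mathcal D$ or events accumulate, and $T=\infty$ if neither happens.

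\begin{definition}
A \emph{limit point} of a motion is a limit of $Z(s_m)$ for some times $s_m\uparrow T$. The motion is \emph{nondegenerate} if at least one limit point lies in $\mathcal D$.
\end{definition}

\begin{theorem}\label{thm:main}
Every nondegenerate motion of \eqref{eq:loop}--\eqref{eq:trigger} exists for all time, is free of Zeno behavior, and satisfies
\begin{equation*}
\dist(Z,\mathcal C)\to0,\qquad z_k-C_k\to0,\qquad \dot\theta_k\to\omega_0
\end{equation*}
for all $k$ as $t\to\infty$. Conversely, a motion is nondegenerate if $\dist(Z,\mathcal C)\to0$, or if $z_k-C_k\to0$ for all $k$.
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\subsection{Comparison with the Original Statement}

\begin{remark}
The argument in \cite{zhou} also relies on nondegeneracy. It passes from $M_k\|z_k-C_k\|^2\to0$ to $z_k-C_k\to0$, which requires a lower bound on the masses. It also takes the derivatives $\partial C_k/\partial z_j$ to be bounded because the cells are, although their formulas have the denominators $M_k\|z_j-z_k\|$; see \cite{lee} and \cite[Eqs.~(6), (7)]{xu}. Theorem~\ref{thm:main} needs masses and mutual distances to be bounded below only along one sequence of times.
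\end{remark}

\begin{remark}\label{rem:initial}
Nondegeneracy can be guaranteed from the initial data by the splitting condition known for Lloyd's algorithm \cite{pages}. Put
\begin{equation*}
E=H(Z(0))+\frac{\gamma M_Q}{2(1-\sigma)\min_k\alpha_k}.
\end{equation*}
By \eqref{eq:energy} below, $H\le E$ along every motion. So at each time some generator is within $\sqrt{E/M_Q}$ of $Q$. Every other generator has a nonempty cell, and is therefore farther from $Q$ by at most $\operatorname{diam}Q$. Hence every motion is bounded and has a limit point of cost at most $E$. Outside $\mathcal D$, one generator can be deleted without changing the cost. The motion is thus nondegenerate if $n=1$, or if $E$ is less than the optimal cost for $n-1$ generators.
\end{remark}

\begin{remark}
The statement in \cite{zhou} describes the points of $\mathcal C$ parenthetically as local minima. This must be read as critical points. The set $\mathcal C$ can contain saddle points of $H$ \cite{du,pages}, and $Z$ stays constant if it starts anywhere in $\mathcal C$.
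\end{remark}

\section{Examples}

Neither example is used in the proof of Theorem~\ref{thm:main}.

\subsection{A Cell Can Vanish}\label{sec:empty}

Take $Q=[-0.2,0.2]^2$, $\Phi=1$, $\gamma=40$, and two robots with
\begin{align*}
v_1&=1, & z_1(0)&=0.1, & \theta_1(0)&=0,\\
v_2&=2, & z_2(0)&=0, & \theta_2(0)&=\pi/2 .
\end{align*}
When $z_2=0$ and $0<z_1<0.4$, the centroids are $C_1=z_1/4+0.1$ and $C_2=z_1/4-0.1$. The initial samples are therefore $\hat g_1=-1/40$ and $\hat g_2=0$. Until the next event, \eqref{eq:loop} gives $\theta_1=0$, $z_1=0.1+t$ and $z_2=0$. For $t<0.3$ we have
\begin{equation*}
|\hat g_1-g_1|=0.75\,t<0.225,\qquad |\hat g_2-g_2|\le0.15,
\end{equation*}
while both thresholds exceed $e^{-0.3}>0.7$. No event occurs, and $M_1$ reaches zero at $T=0.3$. The centroid and trigger of robot~1 are then undefined. If the inputs continue to be held, this robot flies straight away forever with an empty cell. Nondegeneracy thus cannot be omitted, even when the virtual centers start at distinct interior points of $Q$.

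\subsection{Inter-Event Times Can Be Arbitrarily Short}

Absence of Zeno behavior is weaker than a uniform positive lower bound on the inter-event times \cite{survey}. The appendix of \cite{zhou} announces such a bound, but the estimate it derives decays with time. In general no uniform bound exists.

Take one robot and drop the index $k$. Let $Q=[-2,2]^2$, $\Phi=1$, $v=\omega_0=1$, $\gamma=1/10$, $\alpha=1/2$ and $z(0)=1$. Then $C=0$, and \eqref{eq:loop}--\eqref{eq:trigger} give $\|\dot z\|\le\|z\|/5+e^{-t/2}/10$. Integration yields $\|z\|\ge\frac23e^{-t/5}$, and so $\|\dot z\|\le0.35\|z\|$. Moreover $\dot\theta\to1$ by Theorem~\ref{thm:main} and Remark~\ref{rem:initial}. The angle $\psi=\theta-\arg z$ therefore eventually satisfies $\frac12\le\dot\psi\le\frac32$, and $g=\|z\|\cos\psi$ has arbitrarily large zeros $s$.

At such a zero, \eqref{eq:trigger} gives $|\hat g|\le e^{-s/2}$. Hence
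\begin{equation*}
(1-\sigma)|g(t)|\le e^{-s/2}+e^{-t/2}
\end{equation*}
on the whole inter-event interval containing $s$. For fixed $h\in(0,1]$, however,
\begin{equation*}
|g(s\pm h)|\ge\tfrac23e^{-(s+1)/5}\sin(h/2).
\end{equation*}
For large $s$, that interval thus contains neither $s-h$ nor $s+h$, and its length is at most $2h$.

\section{Conclusion}

For every nondegenerate motion of the event-triggered controller of \cite{zhou}, an estimate over one turn gives both convergence and the absence of Zeno behavior. Degenerate motions do not converge to the centroidal tessellations, and a motion can degenerate in finite time. We have not decided whether a motion can exist for all time and degenerate only in the limit. The self-triggered algorithm of \cite{zhou} is not treated here.

\section*{Appendix}

\begin{proof}
The converse in Theorem~\ref{thm:main} follows at once from Lemma~\ref{lem:compact}. We prove the direct assertion.

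\textit{1) The estimate over one turn:}
Lemma~\ref{lem:grad} and \eqref{eq:loop} give $\dot H=-2\gamma\sum_kM_kg_k\hat g_k$ between events. By \eqref{eq:trigger} and Young's inequality,
\begin{align*}
2g_k\hat g_k&\ge2(1-\sigma)g_k^2-2|g_k|e^{-\alpha_kt}\\
&\ge(1-\sigma)g_k^2-\frac{e^{-2\alpha_kt}}{1-\sigma}.
\end{align*}
Integrating and using $\sum_kM_k=M_Q$, we obtain for all $t<T$
\begin{equation}\label{eq:energy}
H(Z(t))+\gamma(1-\sigma)\int_0^t\sum_kM_kg_k^2\,ds\le E,
\end{equation}
with $E$ as defined in Remark~\ref{rem:initial}. Since $H\ge0$, each $M_kg_k^2$ is integrable on $[0,T)$.

Let $Z^*\in\mathcal D$ be a limit point, say $Z(s_m)\to Z^*$ with $s_m\uparrow T$. Fix a closed ball $B\subset\mathcal D$ centered at $Z^*$. We may assume that all $Z(s_m)$ lie in its interior. Put $\tau=2\pi/\omega_0$, and let $s_m'$ be the least of $s_m+\tau$, $T$, and the first time after $s_m$ at which $Z$ reaches $\partial B$. The masses have a positive lower bound on $B$, and the tails of a convergent integral tend to zero. Therefore
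\begin{equation}\label{eq:tail}
\int_{s_m}^{s_m'}g_k^2\,dt\to0\qquad(m\to\infty).
\end{equation}
By \eqref{eq:trigger}, $|\hat g_k|\le2|g_k|+e^{-\alpha_kt}$. The Cauchy--Schwarz inequality then gives $\int_{s_m}^{s_m'}|\hat g_k|\,dt\to0$. So by \eqref{eq:loop}, uniformly for $t\in[s_m,s_m')$,
\begin{equation}\label{eq:turn}
\begin{split}
Z(t)&=Z^*+o(1),\\
\theta_k(t)&=\theta_k(s_m)+\omega_0(t-s_m)+o(1).
\end{split}
\end{equation}
In particular, for large $m$ the boundary $\partial B$ is not reached, and $s_m'=\min\{s_m+\tau,T\}$.

\textit{2) Absence of Zeno behavior:}
Suppose $T<\infty$. Then $s_m'=T$ for large $m$. By \eqref{eq:turn}, $Z(t)\to Z^*$ and each $\theta_k(t)$ satisfies Cauchy's criterion as $t\uparrow T$. Since $C_k$ is continuous at $Z^*$, the function $g_k$ has a finite limit at $T$. But an event of robot $k$ requires $g_k$ to have moved by at least $e^{-\alpha_kT}$ since it was last sampled. So there are only finitely many events, and $Z(T)=Z^*\in\mathcal D$. This contradicts the definition of $T$. Hence $T=\infty$, and events do not accumulate.

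\textit{3) Convergence analysis:}
Now $s_m'=s_m+\tau$ for large $m$. By \eqref{eq:turn} and the continuity of $C_k$, there are phases $\varphi_{k,m}$ such that, uniformly on $[s_m,s_m+\tau)$,
\begin{equation*}
g_k(t)=v_k\|z_k^*-C_k(Z^*)\|\cos(\omega_0t+\varphi_{k,m})+o(1).
\end{equation*}
The integral in \eqref{eq:tail} thus tends to $\frac\tau2v_k^2\|z_k^*-C_k(Z^*)\|^2$, which must be zero. We have shown that every limit point in $\mathcal D$ belongs to $\mathcal C$.

The set $\mathcal C$ is compact and $\mathcal D$ is open. For small $\varepsilon>0$, the configurations at distance exactly $\varepsilon$ from $\mathcal C$ therefore form a compact subset of $\mathcal D\setminus\mathcal C$. This subset contains no limit point, so $Z(t)$ eventually avoids it. As $Z$ is continuous and $Z(s_m)\to Z^*\in\mathcal C$, it follows that $\dist(Z(t),\mathcal C)<\varepsilon$ for all large $t$. Hence $\dist(Z,\mathcal C)\to0$, and $z_k-C_k\to0$ by continuity. Finally $g_k\to0$, so $\hat g_k\to0$ by \eqref{eq:trigger} and $\dot\theta_k\to\omega_0$ by \eqref{eq:loop}.
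\end{proof}

\end{document}
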